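# The Sharp Error Exponent of Sine Neural Tweakers on Random Quantized Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural tweaker generates a fine-tuning update $\sigma(\mathbf W\boldsymbol\Theta_1)\boldsymbol\Theta_2$ from a frozen weight $\mathbf W\in\mathbb R^{n\times d}$. For $\sigma(x)=\sin 2\pi x$, Zhong et al. showed that width $r$ approximates every rank-$r$ LoRA update if certain weights are linearly independent over the rationals. No stored model meets this condition. We determine what replaces it.

Let the entries of $\mathbf W$ be independent, lie on a common grid, and take no value with probability above $2^{-b}$, where $b$ lies between a positive constant and a small power of $d$. Fix an integer $k$, and let $n/d$ exceed $k$ by at least a constant. We prove that, with high probability, width $kr$ approximates all normalized rank-$r$ updates with entrywise error
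$$(2^b\sqrt d)^{-kd/(n-kd)},$$
up to a polylogarithmic factor. For $r\le\sqrt d$, a rational $k\ge1$ needs only $O(1)$ further units. For uniform $b$-bit weights and $r\le\sqrt d$, the exponent is optimal if $k$ is an integer or $r\to\infty$, even with unrestricted real parameters. At a fixed aspect ratio the error therefore vanishes polynomially even on one-bit weights. For ReLU tweakers of the same sizes it stays above a constant. The results concern expressivity, not training.

## 1 Introduction

Large pre-trained models are commonly adapted by training a small add-on while the original weights stay frozen. LoRA (Hu et al., 2022) adds a rank-$r$ product $\mathbf{AB}$ to a weight $\mathbf W\in\mathbb R^{n\times d}$, at a cost of $r(n+d)$ parameters.

PEANuT (Zhong et al., 2024) instead feeds $\mathbf W$ to a small network, called a tweaker. A tweaker of width $m$ has $2md$ parameters, a number that does not involve $n$. This is a real saving if a narrow tweaker can still reach every LoRA update. Zhong et al. give two results in this direction. The first, for ReLU, assumes that the loss ignores everything outside the column space of $\mathbf W$. The second, for the sine activation, assumes nothing about the loss and follows from Kronecker's theorem.

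Kronecker's theorem requires rationally independent weights, whereas stored weights are rational and often have only a few bits. The second result thus leaves open whether any saving survives quantization.

We show that a saving does survive, and we compute it. It is governed by $H=2^b\sqrt d$, where $b$ is the number of random bits in a frozen weight. Our contributions are the following.

- **Upper bound.** For independent entries of min-entropy $b$, with arbitrary means, $k$ sine units per rank reach every normalized update with error about $H^{-kd/(n-kd)}$. Here $k$ is fixed and $n/d$ exceeds it by a constant (Theorem 3.3).
- **Lower bound.** A bound valid for every integer matrix shows that this exponent is optimal for uniform $b$-bit weights and small rank, if $k$ is an integer or the rank grows (Theorem 3.4, Corollary 3.5).
- **Activation and depth.** ReLU gives no vanishing error at these widths. One more sine layer removes the error when the rows are nonzero and distinct up to sign (Section 5).

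## 2 Related Work

**Adapters and memorization.** Zeng and Lee (2024) study which models LoRA can represent. A tweaker applies one network to every row of $\mathbf W$, so matching LoRA is a memorization problem with $n$ inputs. For inputs in general position, $4\lceil n/d\rceil$ ReLU units with biases fit arbitrary real labels (Bubeck et al., 2020). Very deep ReLU networks can use far fewer parameters than labels (Vardi et al., 2022). We consider one hidden layer with fewer than $n/d$ units per output.

**Periodic activations.** Irrational windings underlie the fixed-size universal networks of Yarotsky (2021). Yarotsky (2023) shows that the number of sine layers affects universality on finite sets. Effective forms of Kronecker's theorem appear in Gonek and Montgomery (2016) and, for designed frequencies, in Li et al. (2026). Our frequencies are frozen integers, and they satisfy many exact relations.

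**Random integer matrices.** The closest mathematical work concerns Siegel's lemma. Bombieri and Vaaler (1983) give short integer relations among the rows of a matrix, and Beck (2017) shows that their bound is sharp. Together with transference (Banaszczyk, 1993), these results anticipate our exponent when $k=1$ and the entries are uniform. For $k>1$ the target sets are curved, and transference does not apply directly.

Our count of relations follows the spirit of inverse Littlewood–Offord theory (Nguyen and Vu, 2011; Ferber et al., 2021). It uses the antichain argument of Erdős (1945) for an estimate of the type proved by Kesten (1969). Completing an almost-covering with a few extra generators goes back to Rogers (1959); see also Ordentlich et al. (2022). Our lower bound combines the method of Warren (1968) with the root count of Bernstein (1975).

## 3 Methodology

We first define the approximation error and explain why density fails on stored weights. We then state the weight model and the results.

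### 3.1 Preliminary

Write $\sigma(x)=\sin2\pi x$, and let $\|\cdot\|_{\max}$ denote the largest absolute entry. Call an update $\mathbf{AB}$ *normalized* if $\mathbf A\in[-1,1]^{n\times r}$ and each column of $\mathbf B\in\mathbb R^{r\times d}$ has $\ell_1$ norm at most one. Every LoRA update is a multiple of a normalized one. For $r\le d$, define
$$\mathcal E_{m,r}(\mathbf W)=\sup_{\mathbf{AB}\text{ normalized}}\ \inf_{\boldsymbol\Theta_1\in\mathbb R^{d\times m},\ \boldsymbol\Theta_2\in\mathbb R^{m\times d}}\|\sigma(\mathbf W\boldsymbol\Theta_1)\boldsymbol\Theta_2-\mathbf{AB}\|_{\max}.$$
Taking $\boldsymbol\Theta_2=\mathbf{RB}$ in one direction and $\mathbf B=[\mathbf I_r\ \mathbf 0]$ in the other gives
$$\mathcal E_{m,r}(\mathbf W)=\sup_{\mathbf A\in[-1,1]^{n\times r}}\ \inf_{\boldsymbol\Theta_1,\ \mathbf R\in\mathbb R^{m\times r}}\|\sigma(\mathbf W\boldsymbol\Theta_1)\mathbf R-\mathbf A\|_{\max}.$$
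We use this second form throughout. The zero output shows that $\mathcal E_{m,r}\le1$.

### 3.2 Inherent Limitation of the Kronecker Argument

The proof of Zhong et al. shows that $\mathcal E_{r,r}(\mathbf W)=0$ when some column of $\mathbf W$ has rationally independent entries. A stored matrix, however, is a multiple of an integer matrix. Its phases $\mathbf W\theta\bmod1$ fill a closed subtorus of dimension at most $d$, which is not dense when $n>d$.

This subtorus can still be very large. Heuristically, one unit has about $(H/\varepsilon)^d$ outputs that can be told apart at accuracy $\varepsilon$. Equating $(H/\varepsilon)^{kd}$ with the number $\varepsilon^{-n}$ of targets suggests the exponent $kd/(n-kd)$. Repeatedly fitting the residual with the one-unit bound gives only $kd/(n-d)$, so our proof chooses the units jointly.

### 3.3 Sine Tweakers on Quantized Weights

**Assumption 3.1.** The entries of $\mathbf W$ are independent and take values in $\gamma\mathbb Z$ for a fixed $\gamma>0$. No entry takes any value with probability above $2^{-b}$.

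We set
$$H=2^b\sqrt d,\qquad \ell=\ln H.$$

**Remark 3.2.** The entries need not be identically distributed, centered or bounded. Start from any pre-trained matrix, add independent uniform noise spanning two grid steps, and round. The assumption then holds with $b=1$. It also holds for any finite floating-point matrix whose last $b$ mantissa bits are independent and uniform.

### 3.4 Theoretical Analysis

**Theorem 3.3 (Upper bound).** Fix $\delta,b_0>0$ and a rational $k=\mu/\rho\ge1$ in lowest terms. There are constants $C,c>0$ with the following property. Let $d\ge C$ and $n\ge(k+\delta)d$. Let $\mathbf W$ satisfy Assumption 3.1 with $b\ge b_0$ and $\ell^3\le d$. Then, with probability at least $1-e^{-cd}$,
$$\mathcal E_{m,r}(\mathbf W)\le C\left(\frac{\ell^{3/2}}{H}\right)^{kd/(n-kd)}$$
in each of the following cases:

1. $k$ is an integer and $m=kr$, simultaneously for all $r\le d$;
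2. $k$ is not an integer, $r\le d/\ell^3$ is given, and $m=\mu\lceil r/\rho\rceil+3\rho$.

A single draw of the frozen weights serves all updates, including those chosen after seeing $\mathbf W$. The next result needs no randomness.

**Theorem 3.4 (Lower bound).** Fix $K,\delta>0$. There is $c>0$ with the following property. Suppose that $r\le d\le n$, $m\le Kr$ and $nr\ge(1+\delta)m(d+r)$. Then every $\mathbf W\in\mathbb Z^{n\times d}$ whose rows have Euclidean norm at most $h$, where $h\ge1$, satisfies
$$\mathcal E_{m,r}(\mathbf W)\ge c\,h^{-md/(nr-m(d+r))}.$$

The parameters here are unrestricted, so the bound also covers cancellation between units with huge output weights. The two theorems meet on uniform weights.

**Corollary 3.5 (Sharp exponent).** Let the entries of $\mathbf W$ be independent and uniform on $2^b$ consecutive integers including zero, where $1\le b\le d^{1/7}$. Let $d\to\infty$ with $n/d\to\alpha<\infty$, $r\le\sqrt d$, $m\ge r$ and $m/r\to k<\alpha$. Suppose that $m/r$ is always an integer or that $r\to\infty$. Then
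$$\frac{\ln\mathcal E_{m,r}(\mathbf W)}{\ln H}\longrightarrow-\frac{k}{\alpha-k}\qquad\text{in probability.}$$

In this regime, at the optimal error $\varepsilon$, one entry of $\boldsymbol\Theta_1$ does the work of asymptotically
$$1+\frac{b+\frac12\log_2d}{\log_2(1/\varepsilon)}$$
entries of LoRA's factor $\mathbf A$. The dimension supplies $\frac12\log_2d$ bits beyond the precision of the weights, which is why one-bit weights suffice. The proofs are in Appendix A.

## 4 Complexity Analysis

**Space complexity.** For a transformer expansion layer with $n=4d$, LoRA has $5rd$ parameters. Corollary 3.5 gives the following asymptotic comparison.

| Width | Tweaker parameters | Worst-case error |
|---|---|---|
| $r$ | $2rd$ | $H^{-1/3+o(1)}$ |
| $3r/2$, with $r\to\infty$ | $3rd$ | $H^{-3/5+o(1)}$ |
| $2r$ | $4rd$ | $H^{-1+o(1)}$ |

The parameters also have short descriptions. In the proof of Theorem 3.3, $\mathbf R$ does not depend on the target, and each of its columns has $O(1)$ nonzero entries of size $O(1)$. For integer $\mathbf W$ with row norms at most $h$, reduce $\boldsymbol\Theta_1$ modulo one. Round its entries independently and without bias to a grid of spacing $\varepsilon/(h\sqrt{\ln(2nm)})$. By Hoeffding's inequality, some outcome moves every phase by at most $\varepsilon$.

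Hence $\log_2(h/\varepsilon)+O(\log\log(nm))$ bits per entry suffice, at an extra error of $O(\varepsilon)$. In the setting of Corollary 3.5, the total is $(1+o(1))nr\log_2(1/\varepsilon)$ bits. By volume, this is optimal for any encoding of $\mathbf A$.

**Computational complexity.** Evaluating the update takes $O(ndm)$ operations, after which it can be merged into $\mathbf W$. We give no efficient method for finding $\boldsymbol\Theta_1$. Related problems for periodic neurons are cryptographically hard (Song et al., 2021).

## 5 Sensitivity w.r.t. Activations and Depth

Zhong et al. compare activations and depths experimentally. Both choices change the worst-case error qualitatively.

**Proposition 5.1 (ReLU).** Replace $\sigma$ by ReLU. Under the size conditions of Theorem 3.4, every real matrix $\mathbf W$ satisfies $\mathcal E_{m,r}(\mathbf W)\ge c(K,\delta)>0$.

**Proposition 5.2 (Depth three).** Suppose that the rows of $\mathbf W$ are nonzero and that no two agree up to sign. Then the matrices $\sigma(\sigma(\mathbf W\boldsymbol\Theta_1)\boldsymbol\Theta')$, with $\boldsymbol\Theta_1\in\mathbb R^{d\times r}$ and $\boldsymbol\Theta'\in\mathbb R^{r\times r}$, are dense in $[-1,1]^{n\times r}$.

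Proposition 5.2 uses a known device (Yarotsky, 2021, 2023). Combined with Theorem 3.4, it separates depths two and three on integer weights that meet both sets of conditions.

## 6 Conclusion

Rational independence can be replaced by a small amount of independent randomness in the stored weights. Sine tweakers then approximate all normalized low-rank updates at a polynomial rate in $2^b\sqrt d$. The exponent is sharp in the setting of Corollary 3.5. The results are asymptotic, and we have not optimized constants. The logarithmic gap, fractional width ratios at fixed rank, and training are not settled here.

## Appendix A: Details of Theoretical Results

Write $\mathbb T=\mathbb R/\mathbb Z$ and $\mathbf e(x)=\exp(2\pi ix)$, and let $|z|$ be the sup norm. For a discrete random variable $X$ with an independent copy $X'$, put $\chi_X(t)=\mathbb E\,\mathbf e(tX)$ and $\operatorname{cp}(X)=\Pr(X=X')$.

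The upper bound has three steps. We express approximation through densities whose Fourier coefficients decay. We then show that the integer relations among the rows carry almost no Fourier mass, so almost every shift of the subtorus reaches a given target. Finally, a few reserved columns supply the shifts.

### A.1 Setup for Theorem 3.3

In A.1–A.5, constants depend only on $k,\delta,b_0$, and $d$ is large. Rescale so that $\gamma=1$. For integer $k$ it suffices to treat $r=1$, since different columns of $\mathbf A$ can use different units. In both cases we may therefore assume $r\ell^3\le d$.

Reserve $J=\lceil C_0r\ell\rceil$ blocks of $\lceil C_0\ell\rceil$ columns each. Let $\mathbf W'$ consist of the remaining $d'=d-O(d/\ell)\ge d/2$ columns. Put
$$\varepsilon=C_1(\ell^{3/2}/H)^{kd'/(n-kd')},$$
where $C_0,C_1\ge1$ will be chosen large. This exponent differs from the one in the theorem by $O(1/\ell)$. It thus suffices to achieve error $O(\varepsilon)$, and we may assume $\varepsilon\le1/2$.

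Since $n-kd'\ge cn$, we have $\ln2\le\ln(1/\varepsilon)\le C\ell d/n$. Consequently, with $C$ independent of $C_0$ and $C_1$,
$$\varepsilon\ge H^{-C},\qquad n\le Cd\ell,\qquad n\ln(3/\varepsilon)\le Cd\ell.\tag{1}$$

**Lemma A.1.** After conditioning on auxiliary randomness, we may assume that the entries remain independent and that each entry $X$ has a scale $y>0$ with both of the following properties. Here $c_0>0$ is a constant and $q\ge\max(2,2^{b-1})$ is an integer.

1. The law of $X$ is a mixture that gives weight at least $c_0$ to uniform laws on two-point sets of diameter at most $y$.
2. The law of $X$ is a mixture that gives weight at least $c_0$ to uniform laws on $q$-point sets with all gaps at least $y$.

*Proof.* Let $Q$ be the quantile function of $X$, and let $p=2^{-b}$. The bound on atoms gives $Q(u)<Q(v)$ whenever $v-u\ge p$.

Suppose $b<1$. With weight $2(1-p)$, the variable $X$ is a fair choice between $Q(u)$ and $Q(u+p)$, where $u$ is uniform on $(0,1-p)$. Take $y$ to be a median of this gap, and take $q=2$. Both weights are at least $1-2^{-b_0}$.

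Suppose $b\ge1$, and let $q_0=\lfloor2^b\rfloor$. Write $X=Q((j+u)/q_0)$, with $j$ uniform on $\{0,\dots,q_0-1\}$ and $u$ uniform on $(0,1)$. Condition on $u$ for every entry. Then $X$ is uniform on $q_0$ distinct integers. Let $y$ be a median of their consecutive gaps.

At least $(q_0-1)/4$ of the gaps of size at most $y$ have disjoint endpoints. This gives property 1 with weight at least $1/4$. The smallest point, together with the right endpoints of the gaps of size at least $y$, forms a $y$-separated set with at least $q=\lceil(q_0+1)/2\rceil$ points. This gives property 2 with weight at least $1/2$. ∎

Property 1 implies $\operatorname{cp}(X)\le1-c_0/2$. For a nonzero integer vector $z$ and uniform $\theta$ on a torus, $z\cdot\theta$ is uniform on $\mathbb T$. Hence
$$\mathbb E_\theta|\chi_X(z\cdot\theta)|\le\operatorname{cp}(X)^{1/2}\le1-c.\tag{2}$$

Put $\lambda=\lceil d/\ell\rceil$, and let $S$ be a sum of $\lambda$ independent copies of $X$. Every half-open interval $I$ of length $y$ satisfies
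$$\Pr(S\in I)\le\frac{C}{q\sqrt\lambda}+e^{-c\lambda}\le\frac{C\sqrt\ell}{H}.\tag{3}$$
Indeed, except with probability $e^{-c\lambda}$, some number $\lambda'\ge c_0\lambda/2$ of the summands use a separated set from property 2. Condition on these sets and on the other summands. The outcomes with $S\in I$ form an antichain in $\{1,\dots,q\}^{\lambda'}$. No antichain there is larger than the middle level (de Bruijn et al., 1951), which has relative size $O(1/(q\sqrt{\lambda'}))$. The last inequality in (3) uses $\lambda\ge\ell^2$.

### A.2 Densities near the Level Sets

Let $\nu=0$ if $\rho=1$, and let $\nu=3\rho$ otherwise. For $z\in\mathbb Z^\mu$ and a sufficiently large constant $C$, define
$$\psi(0)=1,\qquad\psi(z)=C|z|^{\rho-\mu}(1+\varepsilon|z|)^{-\rho-1}\quad(z\ne0).$$

**Lemma A.2.** There is a fixed map $F:\mathbb T^\mu\times\mathbb T^\nu\to\mathbb R^\rho$, linear in the sines $\sigma(u_j),\sigma(\omega_j)$ of its arguments, with the following property. For each $a\in[-1,1]^\rho$ there are probability densities $\varphi_{a,\omega}(u)$ on $\mathbb T^\mu$, smooth in $(u,\omega)$, that vanish unless $|F(u,\omega)-a|\le\varepsilon$. They satisfy
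$$\mathbb E_\omega|\widehat\varphi_{a,\omega}(z)|^2\le\psi(z)\qquad\text{for all }z\in\mathbb Z^\mu,$$
where $\omega$ is uniform on $\mathbb T^\nu$.

*Proof.* We use two standard oscillatory estimates (Stein, 1993, Chapter VIII). A phase of size $T$ with no stationary point gives decay faster than every power of $T$. A phase $Tg(x)+\xi\cdot x$, with $\nabla^2g$ invertible on a small ball in $\mathbb R^j$, gives $O(|T|^{-j/2})$ uniformly in $\xi$. The constants are uniform over compact smooth families of phases and amplitudes.

*Case $\rho=1$.* Let $F(u)=\sum_jc_j\sigma(u_j)$. If $\mu=1$, take $c_1=1$ and the base point $u^*=0$. If $\mu\ge2$, take
$$u^*=(\tfrac18,\dots,\tfrac18,\tfrac1{12}),\qquad c_j\sigma(u_j^*)=1\ \ (j<\mu),\qquad c_\mu\sigma(u^*_\mu)=1-\mu.$$
In both cases $F(u^*)=0$ and $\partial_\mu F(u^*)\ne0$. For $\mu\ge2$, the Hessian at $u^*$ is diagonal and invertible, and
$$\nabla F^\top(\nabla^2F)^{-1}\nabla F=-\sum_jc_j\sigma(u_j^*)\cot^2(2\pi u_j^*)=2(\mu-1)\ne0.$$
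The Hessian is therefore nondegenerate on the tangent hyperplane.

Near $u^*$, the level sets $F=t$ are thus graphs $u=(x,g(x,t))$ with $\partial_tg\ne0$ and $\nabla_x^2g$ invertible. Multiply $F$ by a constant so that this holds for $|t|\le2$ and all $x$ in a small ball.

Let $\beta$ be a smooth density on that ball, and let $\eta$ be a smooth density supported in $[-1,1]$. Let $\varphi_a$ be the density of $(x,g(x,a+\varepsilon v))$ with $x\sim\beta$ and $v\sim\eta$. Writing $z=(z',z_\mu)$, we have
$$\widehat\varphi_a(z)=\iint\beta(x)\eta(v)\,\mathbf e\big(-z'\cdot x-z_\mu g(x,a+\varepsilon v)\big)\,dx\,dv.$$
If $|z'|>C|z_\mu|$, the phase is nonstationary in $x$ and the integral decays rapidly. Otherwise $|z_\mu|\ge c|z|$, and the $x$-integral is $O(|z|^{-(\mu-1)/2})$. When $\varepsilon|z|\ge1$, first integrate by parts in $v$. This gains a factor $O(1/(\varepsilon|z|))$ and leaves a uniformly smooth amplitude. Squaring gives the claim. For $\mu=1$ the variable $x$ is absent.

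*Case $\rho\ge2$.* Here $\mu>\rho$. Choose $\mathbf R_0\in\mathbb R^{\mu\times\rho}$ whose rows sum to zero and any $\rho$ of whose rows are independent. Put $F_0(u)=\mathbf R_0^\top\sigma(u)$. Let $\beta(u)=\prod_j\beta_0(u_j)$, where $\beta_0$ is a smooth density supported near $1/8$ and positive at $1/8$.

The map $F_0$ is a submersion on the support of $\beta$. Hence the image of $\beta$ has a continuous density that is positive at zero. Scale $\mathbf R_0$ so that this density is bounded below on $[-5,5]^\rho$.

Let $\eta_\varepsilon(x)=\varepsilon^{-\rho}\eta(x/\varepsilon)$, where $\eta$ is now a smooth density supported in $[-1,1]^\rho$. For $a'\in[-4,4]^\rho$, the function
$$f_{a'}(u)=\beta(u)\,\eta_\varepsilon(F_0(u)-a')$$
has integral at least $c$.

Let $F(u,\omega)=F_0(u)+F_1(\omega)$, where each coordinate of $F_1$ is a sum of three sines of its own variables. The vector $F_1(\omega)$ lies in $[-3,3]^\rho$. It has a bounded density, because the characteristic function of each coordinate is $O(|t|^{-3/2})$. Define $\varphi_{a,\omega}$ by normalizing $f_{a-F_1(\omega)}$. Plancherel's theorem in $a'$ gives
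$$\mathbb E_\omega|\widehat\varphi_{a,\omega}(z)|^2\le C\int_{\mathbb R^\rho}|\widehat f_{a'}(z)|^2da'=C\int_{\mathbb R^\rho}|\widehat\eta(\varepsilon\tau)|^2\prod_{j=1}^\mu|I(z_j,(\mathbf R_0\tau)_j)|^2d\tau,$$
where $I(w,x)=\int\beta_0(u)\,\mathbf e(x\sigma(u)-wu)\,du$.

Neither $\sigma'$ nor $\sigma''$ vanishes on the support of $\beta_0$. Therefore
$$|I(w,x)|^2\le\frac C{1+|x|},\qquad\int|I(w,x)|^2dx\le C.$$
The second bound is Plancherel's theorem after the substitution $v=\sigma(u)$.

On the region $|\tau|\le c|z|$, the factor with the largest $|z_j|$ is nonstationary, so the contribution decays rapidly in $|z|$. On the region $|\tau|>c|z|$, we have $|\widehat\eta(\varepsilon\tau)|^2\le C(1+\varepsilon|z|)^{-\rho-1}$. Any $\rho$ of the forms $(\mathbf R_0\tau)_j$ are coordinates on $\mathbb R^\rho$, so the $\mu-\rho$ largest have size at least $c|\tau|$. Split the region according to which forms these are. Their factors contribute $O(|z|^{\rho-\mu})$, and the remaining $\rho$ factors integrate to $O(1)$. ∎

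Summing over dyadic shells gives $\sum_z\psi(z)\le C\varepsilon^{-\rho}$. We also need a bound for subsets. If $\mathcal S\subset\mathbb Z^\mu\setminus\{0\}$ spans a space of dimension $s\ge1$, then
$$\sum_{z\in\mathcal S}\psi(z)\le C\min(\#\mathcal S,\varepsilon^{-s})^{1/k}.\tag{4}$$
To see this, note that the span projects injectively onto some $s$ coordinates. It therefore has $O(x^s)$ integer points of norm at most $2x$, for $x\ge1$. Also $\rho-\mu\le s/k-s$. The sum is thus at most
$$C\sum_{x=1,2,4,\dots}\min(\#\mathcal S,x^s)\,x^{s/k-s}(1+\varepsilon x)^{-\rho-1}.$$
This is $O(\varepsilon^{-s/k})$ because $s/k\le\rho$. For $k>1$, splitting at $x^s=\#\mathcal S$ also gives $O((\#\mathcal S)^{1/k})$. For $k=1$, that bound follows from $\psi\le C$.

### A.3 An Anti-concentration Lemma

The next lemma obtains two gains at once. Large gaps in the law of an entry give a factor of about $1/H$ per dimension. Small gaps give a further factor $1/\#\mathcal S$.

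**Lemma A.3.** Let $X_1,\dots,X_{d'}$ satisfy Lemma A.1. Let $\mathcal S\subset\mathbb Z^\mu\setminus\{0\}$ be finite and span dimension $s\ge1$. Let $L\ge1$ be an integer with $(1-c_0/2)^L\le1/\#\mathcal S$. There is a list $\mathcal V$ of elements of $\mathcal S$, made of $s$ vectors repeated $\lambda$ times each and $L$ further vectors, such that
$$\prod_{j=1}^{d'}\int_{\mathbb T^\mu}\prod_{v\in\mathcal V}|\chi_{X_j}(v\cdot\theta)|^2d\theta\le\left(\frac{2\Delta^s}{\#\mathcal S}\right)^{d'},\qquad\Delta=\frac{CL\sqrt\ell}{H}.$$

*Proof.* Choose $z_1,\dots,z_s\in\mathcal S$ spanning a parallelepiped of maximal volume. By Cramer's rule, every element of $\mathcal S$ has coordinates in $[-1,1]$ in this basis. These are the repeated vectors. Draw the further vectors $\zeta_1,\dots,\zeta_L$ independently and uniformly from $\mathcal S$.

Fix $X=X_j$, with scale $y$. The $j$-th integral equals $\operatorname{cp}(P+T)$, where
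$$P=\sum_{a=1}^sz_aS_a,\qquad T=\sum_{l=1}^L\zeta_lX^{(l)}.$$
Here the $S_a$ are copies of the sum in (3), the $X^{(l)}$ are copies of $X$, and all are independent.

Property 1 lets us write $X^{(l)}=x_l+y_l\xi_l$. The $\xi_l$ are fair bits independent of the pairs $(x_l,y_l)$, we have $0\le y_l\le y$, and $\Pr(y_l\ne0)\ge c_0$. Collision probability is convex in the law. We may therefore condition on all $(x_l,y_l)$, bound the conditional collision probability, and average.

Conditionally, the difference $T'-T$ of two copies lies in the box $\mathcal B=\{\sum_at_az_a:|t_a|\le Ly\}$. By Cauchy–Schwarz, each of its atoms is at most $\operatorname{cp}(T)$. Using (3) in each coordinate,
$$\Pr(P-P'=T'-T)\le\Pr(P-P'\in\mathcal B)\operatorname{cp}(T)\le\Delta^s\operatorname{cp}(T).$$

Now average over the $y_l$ and the $\zeta_l$. The coefficients $y_l(\xi_l-\xi_l')$ all vanish with probability at most $(1-c_0/2)^L$. If the $l$-th coefficient is nonzero, at most one value of $\zeta_l$ gives $T=T'$ once the others are fixed. So $\operatorname{cp}(T)$ has mean at most $2/\#\mathcal S$.

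Each integral therefore has mean at most $2\Delta^s/\#\mathcal S$. For some choice of the $\zeta_l$, the arithmetic mean of the $d'$ integrals obeys this bound. The AM–GM inequality finishes the proof. ∎

### A.4 The Total Weight of Integer Relations

For $\mathbf Z\in\mathbb Z^{n\times\mu}$ with rows $Z_i$, define
$$\Sigma(\mathbf W')=\sum_{\mathbf Z\ne0:\ \mathbf W'^\top\mathbf Z=0}\ \prod_{i=1}^n\psi(Z_i).$$

**Lemma A.4.** If $C_1$ is large enough, then $\mathbb E\,\Sigma(\mathbf W')\le e^{-cd}$.

*Proof.* Let $\theta_1,\dots,\theta_{d'}$ be independent and uniform on $\mathbb T^\mu$. Put
$$\kappa_i(z)=\prod_{j=1}^{d'}|\chi_{W'_{ij}}(z\cdot\theta_j)|,\qquad G_i=\sum_z\psi(z)\kappa_i(z)\ge1.$$
Fourier inversion gives $\Pr(\mathbf W'^\top\mathbf Z=0)\le\mathbb E_\theta\prod_i\kappa_i(Z_i)$. Summing over $\mathbf Z$ and applying Hölder's inequality,
$$1+\mathbb E\,\Sigma(\mathbf W')\le\mathbb E\prod_iG_i\le\max_i\mathbb E\,G_i^n.$$
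Fix a row and drop the index $i$.

The tail $\sum_{|z|>N}\psi(z)$ is at most $C\varepsilon^{-\rho-1}/N$. By (1), we can choose an integer $N\le H^C$ such that
$$\sum_{|z|>N}\psi(z)+\frac1N\sum_z\psi(z)\le\frac1n.$$
Define the random set
$$\mathcal S=\{z\in\mathbb Z^\mu:0<|z|\le N,\ \kappa(z)\ge1/N\}.$$
Then $G\le1+1/n+\sum_{z\in\mathcal S}\psi(z)$.

*The set $\mathcal S$ is empty.* Here $G^n-1\le en(G-1)$. By (1) and (2), this case contributes at most
$$Cn\varepsilon^{-\rho}(1-c)^{d'}\le e^{-c'd}$$
to $\mathbb E(G^n-1)$.

*The set $\mathcal S$ is nonempty.* Let $E_{s,M}$ be the event that $\mathcal S$ spans dimension $s$ and $M\le\#\mathcal S<2M$, where $M$ is a power of two. There are $O(\ell)$ such events. Take $L=O(\ell)$ with $(1-c_0/2)^L\le(2N+1)^{-\mu}$.

Consider lists $\mathcal V$ of the shape in Lemma A.3, with entries in $\{-N,\dots,N\}^\mu$. Call such a list *good* if
$$\mathbb E_\theta\prod_{v\in\mathcal V}\kappa(v)^2\le(2\Delta^s/M)^{d'}.$$
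This property does not depend on the realized $\theta_j$. There are at most $(2N+1)^{\mu(s+L)}=e^{O(\ell^2)}$ lists.

On $E_{s,M}$, Lemma A.3 gives a good list all of whose members satisfy $\kappa(v)\ge1/N$. For a fixed good list, Markov's inequality bounds the probability of this by
$$N^{2(s\lambda+L)}(2\Delta^s/M)^{d'}.$$
Since $\lambda=\lceil d/\ell\rceil$ and $\ell^2\le d$, the first factor is $e^{O(d)}$. A union bound yields
$$\Pr(E_{s,M})\le C^d(\ell^{3/2}/H)^{sd'}M^{-d'}.$$

On $E_{s,M}$, inequality (4) gives $G\le C\min(M,\varepsilon^{-s})^{1/k}$. Since $n/k>d'$,
$$\mathbb E[G^n;E_{s,M}]\le C^n\left[\varepsilon^{-(n/k-d')}(\ell^{3/2}/H)^{d'}\right]^s=C^nC_1^{-s(n/k-d')}.$$
Here $C$ does not depend on $C_1$, and $n/k-d'\ge cn$. For large $C_1$ the right side is at most $e^{-n}$. Summing the contributions proves the lemma. ∎

### A.5 Proof of Theorem 3.3

By Lemma A.4 and Markov's inequality, $\Sigma(\mathbf W')\le e^{-cd}$ with probability at least $1-e^{-cd}$, after decreasing $c$. Fix such a $\mathbf W'$.

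**Almost every shift works.** Fix targets $a_1,\dots,a_n\in[-1,1]^\rho$. For a shift $Y=(u_i,\omega_i)_{i\le n}\in(\mathbb T^{\mu+\nu})^n$, define
$$\Phi(Y)=\mathbb E_{\boldsymbol\Theta}\prod_{i=1}^n\varphi_{a_i,\omega_i}\big(u_i+(\mathbf W'\boldsymbol\Theta)_i\big),$$
where $\boldsymbol\Theta$ is uniform on $\mathbb T^{d'\times\mu}$.

As a function of the $u_i$, its Fourier coefficient at $\mathbf Z$ is $\prod_i\widehat\varphi_{a_i,\omega_i}(Z_i)$ if $\mathbf W'^\top\mathbf Z=0$, and zero otherwise. For uniform $Y$, Parseval's identity and Lemma A.2 give
$$\Pr(\Phi(Y)=0)\le\mathbb E(\Phi(Y)-1)^2\le\Sigma(\mathbf W')\le e^{-cd}.\tag{5}$$
If $\Phi(Y)>0$, then some $\boldsymbol\Theta$ satisfies
$$|F(u_i+(\mathbf W'\boldsymbol\Theta)_i,\omega_i)-a_i|\le\varepsilon\qquad\text{for all }i.\tag{6}$$

**Reserved columns produce shifts.** Let $\mathbf W''$ be a reserved block, with $t=\lceil C_0\ell\rceil$ columns. For $\boldsymbol\Gamma\in\mathbb T^{t\times(\mu+\nu)}$ with rows $\Gamma_j$, put
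$$Y_i=(\mathbf W''\boldsymbol\Gamma)_i+\xi_i.$$
The coordinates of the auxiliary noise vectors $\xi_i$ are independent, with the triangular density on $[-\varepsilon,\varepsilon]$.

The Fourier coefficients $g(z)$ of the law of $\xi_i$ are nonnegative and sum to $\varepsilon^{-(\mu+\nu)}$. The density of $Y_i$ is at most $1+D_i$, where
$$D_i=\sum_{z\ne0}g(z)\prod_{j=1}^t|\chi_{W''_{ij}}(z\cdot\Gamma_j)|.$$
By (2), the mean of $\sum_iD_i$ over uniform $\boldsymbol\Gamma$ is at most $n\varepsilon^{-(\mu+\nu)}(1-c)^t$. By (1), this is at most one when $C_0$ is large.

For each block, fix a $\boldsymbol\Gamma$ with $\sum_iD_i\le1$. This choice depends only on the laws of the entries. The $Y_i$ are independent, so their joint density is at most $\prod_i(1+D_i)\le e$.

**All targets at once.** Let $\mathbf A$ range over an entrywise $\varepsilon$-net of $[-1,1]^{n\times r}$ with at most $(3/\varepsilon)^{nr}$ elements. Pad $\mathbf A$ with zero columns and divide it into $\lceil r/\rho\rceil$ groups of $\rho$ columns. Each group has its own function $\Phi$.

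Say that a block *succeeds* for $\mathbf A$ if its shift makes all these functions positive. By (5) and the density bound, a block fails with probability at most $er\,e^{-cd}\le e^{-cd/2}$. Different blocks are independent. By (1), the probability that some net element has no successful block is at most
$$(3/\varepsilon)^{nr}e^{-cdJ/2}\le\exp(Crd\ell-cC_0rd\ell/2)\le e^{-d}$$
for large $C_0$.

Take a successful block, and let $\boldsymbol\Theta$ be given by (6) for each group. Give that group $\mu$ units. Their weights are $\boldsymbol\Theta$ on the main columns, the first $\mu$ columns of $\boldsymbol\Gamma$ on the successful block, and zero elsewhere. The last $\nu$ columns of $\boldsymbol\Gamma$ define $\nu$ further units, supported on that block and shared by all groups. The coefficients of $F$ form the readout $\mathbf R$.

These units produce the phases in (6) without the noise $\xi_i$. Since $F$ is Lipschitz, removing the noise costs $O(\varepsilon)$. Passing from the net to all targets costs another $\varepsilon$. The width is $\mu\lceil r/\rho\rceil+\nu$, as required. ∎

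### A.6 Proofs of Theorem 3.4 and Proposition 5.1

We count sign patterns. A count based on total degree would depend on the $\ell_1$ norms of the rows and lose a factor $\sqrt d$ in the base. Newton polytopes avoid this loss.

We use the Bernstein–Kushnirenko bound (Bernstein, 1975). A system of $p$ Laurent polynomials in $p$ variables, with exponents in a lattice polytope $\mathcal P$, has at most $p!\operatorname{vol}(\mathcal P)$ isolated zeros in $(\mathbb C\setminus\{0\})^p$.

**Lemma A.5.** Let $f_1,\dots,f_L$ be real trigonometric polynomials on $\mathbb T^p$, where $L\ge p$. Suppose that their frequencies lie in a symmetric lattice polytope $\mathcal P$ containing the standard basis vectors. Then they realize at most $(8eL/p)^p\,p!\operatorname{vol}(\mathcal P)$ sign patterns in $\{\pm1\}^L$.

*Proof.* Choose a point realizing each pattern. By Sard's theorem, we can add small constants to the $f_l$, preserving the signs at these points, so that zero is a regular value of $(f_l)_{l\in I}$ for every index set $I$. The common zero set $M_I$ is then a compact manifold of codimension $\#I$. It is empty if $\#I>p$.

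A generic linear combination $g$ of the functions $\cos2\pi x_j$ and $\sin2\pi x_j$ is a Morse function on every $M_I$, because these functions embed the torus.

For a realized pattern $(s_l)$, minimize $g$ over $\{x:s_lf_l(x)\ge0\text{ for all }l\}$. The minimizer is a critical point of $g$ on $M_I$, where $I$ indexes the functions vanishing there. It determines the pattern outside $I$, so it accounts for at most $2^{\#I}$ patterns.

Put $j=\#I$. The critical points on $M_I$ solve the Lagrange system
$$f_l=0\quad(l\in I),\qquad\nabla g=\sum_{l\in I}(\tau_l-\tau_0)\nabla f_l.$$
Choose the constant $\tau_0$ so that every $\tau_l$ is nonzero at these finitely many solutions. The Morse property makes their Jacobians nonsingular, so they are isolated complex solutions.

In the variables $\mathbf e(x_1),\dots,\mathbf e(x_p)$ and $(\tau_l)_{l\in I}$, the exponents lie in the product of $\mathcal P$ with the standard $j$-simplex. The number of these solutions is therefore at most
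$$\frac{(p+j)!}{j!}\operatorname{vol}(\mathcal P)\le4^pp!\operatorname{vol}(\mathcal P).$$
Finally, use $\sum_{j\le p}\binom Lj2^j\le(2eL/p)^p$. ∎

*Proof of Theorem 3.4.* Put $p=m(d+r)$. Suppose that $\mathcal E_{m,r}(\mathbf W)<\varepsilon\le1$, and let $Q=\lfloor1/\varepsilon\rfloor$.

Consider the $(Q+1)^{nr}$ targets with entries in $\{-1,-1+2/Q,\dots,1\}$. Approximate each with error below $\varepsilon$, and compare every output entry with the $Q$ midpoints of this grid. This gives $(Q+1)^{nr}$ distinct strict sign patterns of $L=nrQ\ge p$ functions.

Only finitely many readout matrices occur. For a sufficiently large $T$ we can therefore write all their entries as $R_{jl}=T\sigma(y_{jl})$. The compared functions become
$$\sum_{j=1}^mT\sigma(y_{jl})\,\sigma(w_i\cdot\theta_j)-\text{constant},$$
where $w_i$ is the $i$-th row of $\mathbf W$. These are trigonometric polynomials on $\mathbb T^p$.

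Let $\mathcal K\subset\mathbb R^d$ be the convex hull of the $\pm w_i$ and the signed standard basis vectors. Let $\mathcal O$ be the unit $\ell_1$ ball of $\mathbb R^r$. All frequencies lie in the convex hull $\mathcal P$ of $m$ copies of $\mathcal K\times\mathcal O$, placed in complementary coordinate subspaces.

The norm with unit ball $\mathcal P$ is the sum of the $m$ block norms. The identity $\int e^{-\|x\|_{\mathcal P}}dx=p!\operatorname{vol}(\mathcal P)$, applied also to each block, gives
$$p!\operatorname{vol}(\mathcal P)=\left[(d+r)!\operatorname{vol}(\mathcal K)\frac{2^r}{r!}\right]^m\le4^p\big(d!\operatorname{vol}(\mathcal K)\big)^m.$$
Cover $\mathcal K$ by the simplices spanned by zero and $d$ of its generators. Hadamard's inequality gives
$$d!\operatorname{vol}(\mathcal K)\le\binom{2n+2d}{d}h^d\le(4ehn/d)^d.$$

Lemma A.5 and $Q+1>1/\varepsilon$ now yield
$$\varepsilon^{-(nr-p)}\le(32e\,nr/p)^p\,(4ehn/d)^{md}.\tag{7}$$
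Take the $(nr-p)$-th root. With $x=nr/p\ge1+\delta$, the first factor becomes $(32ex)^{1/(x-1)}$, which is bounded in terms of $\delta$. Also $md/(nr-p)\le(1+1/\delta)Kd/n$, so the resulting power of $4en/d$ is bounded in terms of $K$ and $\delta$. Hence $\varepsilon\ge c\,h^{-md/(nr-p)}$. ∎

*Proof of Proposition 5.1.* Use the same targets and midpoints. By Sauer's lemma, each ReLU unit has at most $(en/d)^d$ activation patterns on the rows. Once these are fixed, the outputs are quadratic polynomials in $p$ variables. Warren (1968) bounds the number of strict sign patterns of $L\ge p$ such polynomials by $(8eL/p)^p$. Thus (7) holds with $h=1$, and the claim follows. ∎

### A.7 Proofs of Corollary 3.5 and Proposition 5.2

*Proof of Corollary 3.5.* The rows have norm at most $H$, and $r/d\to0$. Theorem 3.4 gives $\mathcal E_{m,r}\ge H^{-k/(\alpha-k)-o(1)}$.

For the upper bound, $r\ell^3\le d$ holds eventually. If $m/r$ is always an integer, it eventually equals $k$, and case 1 of Theorem 3.3 applies. That case also covers $k=1$, because $m\ge r$ and the error is nonincreasing in $m$.

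Otherwise $r\to\infty$ and $k>1$. For any fixed rational $k'\in(1,k)$, the width required by Theorem 3.3 is eventually at most $m$. Apply the theorem with $k'$ and let $k'\uparrow k$. ∎

*Proof of Proposition 5.2.* Choose $\theta$ so that the numbers $x_i=w_i\cdot\theta$ are nonzero and have distinct absolute values. The analytic functions $t\mapsto\sigma(tx_i)$ are then linearly independent. Each nonzero integer combination of them has countably many zeros, and there are countably many combinations. So for some $t$ the numbers $v_i=\sigma(tx_i)$ are rationally independent.

Take $t\theta$ as the first column of $\boldsymbol\Theta_1$ and set the other columns to zero. By Kronecker's theorem, $\{sv\bmod1:s\in\mathbb R\}$ is dense in $\mathbb T^n$. Each entry in the first row of $\boldsymbol\Theta'$ can therefore be chosen to approximate one column of the target. ∎
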